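# The critical exponent for stable well-posedness of Hölder prox-regular functions at isolated stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous function on $\mathbb R^n$ that is subdifferentially continuous and $t^\alpha$-prox-regular at a local minimizer, and suppose that this minimizer is an isolated stationary point. We ask when metric regularity of $\partial f$ with Hölder order $1/(q-1)$ forces stable well-posedness of order $q$. For every $\alpha\in(0,1)$, the critical exponent over all dimensions is $q=2+\alpha$. The implication holds if $1<q<2+\alpha$. It fails if $q>2+\alpha$ and $n>4(1+\alpha)/(1-\alpha)$, even for $C^{1,\alpha}$ functions with quadratic growth and a single stationary point.

*Key words and phrases.* Well-posedness, metric regularity, prox-regularity, open gradient mapping.

## 1. Introduction

A minimizer is most useful when it survives the tilt perturbations $f_v:=f-\langle v,\cdot\rangle$. This idea underlies tilt stability [9], its Hölder version [13], and the following notion of Zheng and Zhu [14]. Let $\varphi:\mathbb R_+\to\mathbb R_+$ be admissible, that is, nondecreasing with $\varphi(0)=0$ and $[\varphi(t)\to0\Rightarrow t\to0]$. Then $f$ has *$\varphi$-stable local well-posedness* ($\varphi$-SLWP) at $\bar x$ if there are $r,\delta,\kappa,\tau>0$ and $\Theta:B(0,\delta)\to B(\bar x,r)$ with $\Theta(0)=\bar x$ and
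$$\varphi(\kappa|x-\Theta(v)|)\le\tau\big(f_v(x)-f_v(\Theta(v))\big)\quad\forall (x,v)\in B(\bar x,r)\times B(0,\delta).\tag{1.1}$$

At a local minimizer, *strong* metric regularity of $\partial f$ gives such growth [1, 4, 14]. Coderivative conditions, however, lead in the first place to metric regularity alone. Zheng, Zhu and Ng bridged the two by a hypomonotonicity assumption on $(\partial f)^{-1}$.

**Theorem 1.1** ([15, Proposition 3.4]). *Let $\varphi$ be strictly convex and admissible, and let $\bar x$ be a local minimizer of a proper lower semicontinuous function $f$. Suppose that $\partial f$ is metrically $\varphi'_+$-regular and $\xi$-D-hypomonotone at $(\bar x,0)$, where $\xi$ is increasing and $\xi(0+)=0$. Then $f$ has $\varphi$-SLWP at $\bar x$.*

Drusvyatskiy, Mordukhovich and Nghia [5] conjectured that, for $\varphi(t)=t^2$, prox-regularity and subdifferential continuity can replace that assumption. Ouyang and Milzarek [8] recently proved this for definable functions. In the setting of [15] the question involves two moduli, one for metric regularity and one for prox-regularity. We determine how power moduli must be related at an isolated stationary point.

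**Theorem 1.2.**

(a) *Let $0<\alpha\le1$ and $1<q<2+\alpha$. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and both subdifferentially continuous and $t^\alpha$-prox-regular at $(\bar x,0)$. Suppose that $\bar x$ is a local minimizer and is isolated in $(\partial f)^{-1}(0)$. If $\partial f$ is metrically $t^{q-1}$-regular at $(\bar x,0)$, then $f$ has $t^q$-SLWP at $\bar x$.*

(b) *Let $0<\alpha<1$, $q>2+\alpha$ and $n>4(1+\alpha)/(1-\alpha)$. There is $f\in C^{1,\alpha}_{\rm loc}(\mathbb R^n)$ with $|\nabla f(x)-x|\le|x|/4$ for all $x$, such that $\nabla f$ is metrically $t^{q-1}$-regular at every point of its graph, but $f$ has $\varphi$-SLWP at $0$ for no admissible $\varphi$.*

Part (a) has a short proof, related to Ball's argument for gradient maps [2]; see also [6]. The main work is (b), where $\alpha$ may be arbitrarily close to $1$. Each stage of the construction refines all but four coordinates at almost no cost in smoothness. Rotating the four exceptional coordinates spreads the remaining cost over the dimension.

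Building an open map from successively finer families of connected sets is an idea of Wilson [12] and Walsh [10]. The iteration of oscillations follows Nash [7], with scales as in [3]. The exponent $1+\alpha$ reflects Whitney's phenomenon [11] of functions that vary along connected critical sets.

We do not settle the endpoint $q=2+\alpha$, the case $\alpha=1$ with $q\ge3$, or the dimensions excluded in (b). Nor do we settle the conjecture of [5] at nonisolated stationary points.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. A *box* is a nonempty product of compact intervals. As in [15], $\partial f$ is the Clarke subdifferential.

If $f$ is subdifferentially continuous at $(\bar x,0)$, then $t^\alpha$-prox-regularity at this point means that, for some $L>0$,
$$f(z)\ge f(x)+\langle v,z-x\rangle-L|z-x|^{1+\alpha}\tag{2.1}$$
for all $z$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$. Every $C^{1,\alpha}_{\rm loc}$ function has both properties at its stationary points. Inequality (2.1) passes to limits by lower semicontinuity, so it makes $\operatorname{gph}\partial f$ locally closed.

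Metric $t^{q-1}$-regularity at a point of the graph means that, for some $K>0$ and all $(x,v)$ near that point,
$$d(x,(\partial f)^{-1}(v))\le K\,d(v,\partial f(x))^{1/(q-1)}.\tag{2.2}$$
This is metric $\varphi'_+$-regularity for $\varphi(t)=t^q$.

**Lemma 2.1.** *If $f\in C^1(\mathbb R^n)$ has $\varphi$-SLWP at $\bar x$ for an admissible $\varphi$, then $\nabla f$ is injective near $\bar x$.*

*Proof.* Adding two instances of (1.1) gives $\varphi(\kappa|\Theta(v)-\Theta(w)|)\le\tau r|v-w|$, so $\Theta$ is continuous. Also $\nabla f(\Theta(v))=v$. By invariance of domain, the range of $\Theta$ is a neighborhood of $\bar x$, and $\nabla f$ is injective on it. $\square$

## 3. Main results

### The positive result

*Proof of Theorem 1.2(a).* Assume $\bar x=0$ and $f(0)=0$. Put $\vartheta=1/(q-1)$, so that $\vartheta(1+\alpha)>1$. For small $r$, the set $G=\{(x,v)\in\operatorname{gph}\partial f:|x|,|v|\le r\}$ is compact, and $f$ is continuous on it by (2.1).

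Let $S(v)=\{x:(x,v)\in G\}$. Since $S(0)=\{0\}$, the sets $S(v)$ shrink to $0$ as $v\to0$. By (2.2), there are therefore $\delta,K>0$ such that, for $|v|,|w|\le\delta$ and $x\in S(v)$,
$$|x'-x|\le K|w-v|^\vartheta\quad\text{for some }x'\in S(w).\tag{3.1}$$
Put $\ell(x,v)=\langle v,x\rangle-f(x)$. For these pairs, two applications of (2.1) give, uniformly,
$$|\ell(x',w)-\ell(x,v)-\langle w-v,x\rangle|\le|w-v||x'-x|+L|x'-x|^{1+\alpha}=o(|w-v|).$$
Thus $h(v):=\min_{x\in S(v)}\ell(x,v)$ is continuous, and taking $w=0$ shows that $h(v)=o(|v|)$. If $x$ attains the minimum at $v$, then
$$h(w)\le h(v)+\langle w-v,x\rangle+o(|w-v|).\tag{3.2}$$

Since $f(x)\ge0$, we have $\langle v,x\rangle\ge h(v)$. Hence (3.2) gives
$$h(sv)\le(s/t)h(tv)+o(t-s)\quad\text{as }s\uparrow t.$$
The continuous function $t\mapsto h(tv)/t$ has nonnegative left Dini derivatives and tends to $0$ at $0$. Therefore $h\ge0$.

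Set $\gamma=\alpha/(1+\alpha)$ and $c=\frac12\gamma L^{-1/(1+\alpha)}$. Choose $r_1\in(0,r)$ with $(\delta r_1)^\gamma<c\delta/2$. For $z\in\operatorname{dom}f$ with $|z|\le r_1$, put
$$D(v)=f(z)-\langle v,z\rangle+h(v)\ge-\delta r_1.$$
Suppose $D(v_0)<0$ for some $|v_0|\le\delta/2$. Then $\max\{-D(v),0\}^\gamma-c|v-v_0|$ attains its maximum over $|v|\le\delta$ at an interior point $v$ with $D(v)<0$. Let $x$ attain $h(v)$. By (2.1),
$$|z-x|\ge(-D(v)/L)^{1/(1+\alpha)}.$$
By (3.2), $(-D)^\gamma$ then increases at rate at least $2c$ in the direction of $z-x$. This contradicts maximality. Consequently
$$f(z)\ge f(x)+\langle v,z-x\rangle\quad(|z|\le r_1,\ |v|\le\delta/2,\ x\in S(v)).\tag{3.3}$$

Finally, let $v$ be small, $x\in S(v)$ and $|z|\le r_1$. Take $w=v+c_1|z-x|^{q-2}(z-x)$ with a small fixed $c_1>0$, and take $x'$ as in (3.1). Applying (3.3) at $(x',w)$ and at $(x,v)$ yields
$$f_v(z)-f_v(x)\ge\langle w-v,z-x'\rangle\ge(c_1-Kc_1^{1+\vartheta})|z-x|^q.$$
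This proves (1.1). $\square$

### Connecting the fibers of a partial gradient

For the next lemma write $x=(x',y)\in\mathbb R^p\times\mathbb R^2$, where $p=n-2\ge3$, and let $\nabla'$ be the gradient in $x'$. The lemma connects fibers of $\nabla'g$ with accuracy $\delta$, while the second derivatives of $g$ are only of size $\delta^{-\varepsilon}$.

**Lemma 3.1.** *Let $0<\varepsilon<1$. There is $C=C(n,\varepsilon)$ such that the following holds for all small $\delta>0$, with $N=\delta^{-\varepsilon/(10n)}$.*

*Let $f\in C^1(\mathbb R^n)$. For each $a\in\mathbb Z^n$, let $\rho_a\in[\delta,2N^5]$ and let $\mathcal B_a$ be a nonempty list of at most $N$ boxes in $\mathbb R^p$, each within Hausdorff distance $N^{-4}\rho_a$ of $\nabla'f(a)+[-\rho_a,\rho_a]^p$. Assume that, whenever $\|x-a\|\le1$ and $\|\tilde a-a\|\le1$,*
$$\|\nabla f(x)-\nabla f(a)\|+|\rho_{\tilde a}-\rho_a|\le N^{-4}\rho_a,\qquad\|\nabla_yf(x)-\nabla_yf(a)\|\le\delta.$$
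*Then there are a function $g$ with $\delta^{-\varepsilon}$-Lipschitz gradient and points $z(a,B,v)$, for $B\in\mathcal B_a$ and $v\in B$, with these properties.*

(i) *On $a+[0,1]^n$, we have $|g-f|+\|\nabla g-\nabla f\|\le C\rho_a$.*

(ii) *If $\|a-\tilde a\|\le1$, then $z(a,B,v)$ and $z(\tilde a,\tilde B,\tilde v)$ are joined by a path of length at most $\delta^{-\varepsilon}$. Along it, $\nabla'g$ stays within $C\delta$ of the smallest box containing $v$ and $\tilde v$.*

(iii) *Every point is joined to some $z(a,B,v)$ by a path along which $\|\nabla'g-v\|\le C\delta$.*

*The paths stay within distance $C$ of $a$.*

*Proof.* All constants depend only on $n$ and $\varepsilon$. In local estimates, $\rho$ denotes $\rho_a$ for a nearby cube.

**Step 1: a network.** Put $K=2^n\lceil N\rceil$ and $M=2(K+2)$. Replace $f$ by $Mf(\cdot/M)$, which preserves gradient values. Call the points of $2\mathbb Z^n$ *sites*. The sites of each dilated unit cube have indices $(z_1,\dots,z_n)\in\{0,\dots,K+1\}^n$.

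Give a site the color $k\in\{0,\dots,K-1\}$ in each of these cases:

- $z_n<K$ and at least $n-1$ of its indices equal $k$;
- $z_n=K$ and $z_1=k$;
- $z_n=K+1$ and $z_2=k$.

Each color class is connected within a cube and across faces of cubes. Any two colors occur at neighboring sites in direction $e_n$. Extend the coloring periodically to all sites, preserving connectedness within each cube.

Repeat boxes so that each list has $\lceil N\rceil$ entries. Identify colors with pairs consisting of $a\bmod2$ and a position in the list. Let $T_{a,B}$ consist of the sites of the corresponding color in $M(a+[0,2)^n)$. These connected sets partition the sites. If $\|a-\tilde a\|\le1$, distinct sets $T_{a,B}$ and $T_{\tilde a,\tilde B}$ contain neighbors in direction $e_n$.

Assign to each $\sigma\in\mathbb Z^n$ a depth $d_\sigma$ and a box as follows.

- A site of $T_{a,B}$, or the midpoint of two neighboring sites of $T_{a,B}$, receives depth $0$ and box $B$.
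- Any other midpoint of neighboring sites in direction $e_n$ is a *junction*. It receives depth $0$ and the intersection of their boxes.
- For every remaining $\sigma$, the depth is its number of odd coordinates. Its box is the cube with center $\nabla'f(Ma)$ and radius $(1-d_\sigma/2n)\rho_a$.

In the last two cases, $a$ indexes the dilated cube containing $\sigma$. Let $c_\sigma$ be the center of the assigned box and $R_{\sigma,m}$ its radii. Set
$$A_\sigma(x)=f(Ma)+\langle(c_\sigma,\nabla_yf(Ma)),x-Ma\rangle.$$
Near $\sigma$, the values and gradients of $A_\sigma$ and $f$ differ by $O(\rho N^{-3})$, and their $y$-gradients differ by $O(\delta)$.

On a unit edge directed from an odd to an even coordinate, depth does not increase and the box does not shrink. If the two depths agree, the data at both ends are identical, except on an edge from a junction to a site.

**Step 2: interpolation.** Put $\mu=\lceil20n/\varepsilon\rceil$ and $\delta_1=N^{-\mu}\le\delta^2$. Define $\tau$ on $[0,1]$ by $\tau(0)=0$, $\tau(1)=1$ and $\tau'(s)=\text{const}\cdot s^\mu(1-s)^\mu$. Let $t_m(x)=\tau(d(x_m,2\mathbb Z))$.

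For data $z_\sigma$, let $[z_\sigma]$ be their interpolant that is affine in each $t_m$ on every unit cube. Put
$$\Pi=[d_\sigma],\quad R_m=[R_{\sigma,m}],\quad A(x)=[A_\sigma(x)](x),\quad\Gamma=(|\nabla'\Pi|^2+\delta_1^2)^{1/2}.$$

Each $\phi\in\{\tau,1-\tau,\tau'\}$ satisfies $|\phi^{(k)}|\le CN^k(\phi+\delta_1)$ for $k\le3$. To see this, treat separately the points within $1/N$ of an endpoint.

Depth differences on parallel edges of a unit cube have the same sign. Suppose that $|z_\sigma-z_{\tilde\sigma}|\le c|d_\sigma-d_{\tilde\sigma}|$ on edges in the $x'$-directions. It follows that the $x'$-derivatives of $[z_\sigma]$ of order $k+1\le4$ are $O(cN^k\Gamma)$. In particular,
$$\begin{gathered}
R_m=\rho(1-\Pi/2n)+O(\rho N^{-3}),\qquad
\nabla'R_m=-\tfrac{\rho}{2n}\nabla'\Pi+O(\rho\Gamma N^{-3}),\\
\nabla'^2A=O(\rho\Gamma N^{-2}),\qquad\nabla'^2R_m=O(\rho N\Gamma),\qquad\nabla'^k\Gamma=O(N^k\Gamma).
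\end{gathered}\tag{3.4}$$

For $e\in\{\pm e_1,\dots,\pm e_p\}$, set
$$\nu_e=-\partial_e\Pi/\Gamma,\qquad b_e=\Gamma\chi(\nu_e),\qquad\chi(\nu)=C_1\big(\tfrac1{2n}-\nu\big)_+^\mu.$$
Choose $C_1$ so that $\nu/2n+\chi(\nu)/2\ge1/(8n^2)$ on $[-1,1]$. Using also $|\chi'|\le CN(\chi+\delta_1)$, we obtain
$$-\frac{\partial_e\Pi}{2n}+\frac{b_e}2\ge\frac\Gamma{8n^2},\qquad
\nabla'^kb_e=O(N^k\Gamma),\qquad|\nabla'b_e|\le CN^2(b_e+\delta_1).\tag{3.5}$$

**Step 3: oscillations controlled by $y$.** Let $H$ be the $4$-periodic function with $H(s)=(s^2-1)/2$ on $[-1,1]$ and $H(s+2)=-H(s)$. Its derivative is a triangular wave with range $[-1,1]$. Choose $\eta\asymp N^{-3}$ with $1/\eta$ an even integer.

We define controls $(\lambda,\theta,\kappa)$ on a model plane, using the complex coordinate $\zeta=(y-1)/(y+1)$. The function $\lambda$ depends smoothly on $|\zeta|$. It equals $1$ exactly on $[1/3,3]$, decreases monotonically on either side, and vanishes near $0$ and $\infty$.

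As $\arg\zeta$ runs from $1$ to $2\pi-1$, let $(\theta,\kappa_0)$ traverse two straight legs,
$$(0,0)\longrightarrow(0,4)\longrightarrow(4,0).$$
Use a smooth monotone parametrization that pauses at the corners. For $|\arg\zeta|\le1$, put $\theta=\kappa_0=0$, reading $\theta$ modulo $4$. Finally, let $\kappa=\kappa_0\chi_1(\lambda)$, where $\chi_1:[0,1]\to[0,1]$ is smooth, vanishes on $[0,1/2]$ and equals $1$ at $1$.

Call $(1,0,0)$ the *neutral* control. It occurs on a connected set containing the exterior of a disc.

In the $\eta$-neighborhood of each point $s_y\in2\mathbb Z^2$, place $2p$ disjoint copies of this disc, one for each $e$. Scale them by a fixed multiple of $\eta$, and keep them off the coordinate lines through $s_y$. Elsewhere use the neutral control. Over the copy belonging to $e=\pm e_i$, put $\lambda_i=\lambda$ and $\lambda_m=1$ for $m\ne i$. Define
$$g=A+\eta E\sum_{m=1}^p\lambda_mR_mH\big(x_m/\eta-\theta\langle e,e_m\rangle\big),\qquad
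E=1-(1-\lambda)\Gamma/N-\eta\kappa b_e.\tag{3.6}$$
In $E$, the functions $\Gamma$ and $b_e$ are evaluated at $(x',s_y)$. For the neutral control the formula is independent of $e$, so it defines $g$ everywhere.

The oscillatory term has size $O(\eta\rho)$, gradient $O(\rho)$ and Hessian $O(\rho/\eta)$. Undoing the dilation gives (i), with a Lipschitz constant $O(N^9)\le\delta^{-\varepsilon}$ for $\nabla g$.

We describe paths using $W_m=\lambda_mH'(x_m/\eta-\theta\langle e,e_m\rangle)$. Fix for each $m$ a *window*, meaning a maximal closed interval on which $H'$ is monotone, and let $\varsigma_m=\pm1$ be the slope there. For $\lambda>0$, we have $|W_m|\le\lambda_m$ and
$$x_m=x_m^0+\eta\theta\langle e,e_m\rangle+\eta\varsigma_mW_m/\lambda_m,$$
where $x_m^0/\eta$ is the center of the window. The components of $U=\nabla'g$ are
$$U_m=\partial_mA+ER_mW_m+\frac\eta2\sum_l\varsigma_l\,\partial_m(ER_l)\Big(\frac{W_l^2}{\lambda_l}-\lambda_l\Big).\tag{3.7}$$

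When $|y-s_y|\le\eta$, we may evaluate $A$ and $R_m$ at $(x',s_y)$. By flatness of $\tau$, this changes $U$ by $O(\delta)$. Moving $y$ in this neighborhood then only changes the controls. Simultaneous changes of $\lambda$ and $\theta$ can be approximated by successive radial and angular motions of $\zeta$.

Traversing both legs with $\lambda=1$ and fixed windows translates $x^0$ by $4\eta e$ and returns the control to neutral. We call this an *$e$-step*.

**Step 4: proof of (ii).** Choose a site $s\in T_{a,B}$. Write $v_m=c_{s,m}+R_{s,m}W_m$ and define $z(a,B,v)=(s'+\eta W,s_y)$.

Within $O(\eta)$ of a site, or of an edge joining two sites of $T_{a,B}$, flatness of $\tau$ gives
$$U_m=c_{s,m}+R_{s,m}W_m+O(\delta)\tag{3.8}$$
for every control. Thus we can traverse these edges with $W$ fixed, using steps in the $x'$-directions and straight motions in the $y$-directions.

Along an edge through a junction, (3.8) holds with the interpolated box. Any value common to the two end boxes can therefore be carried across by adjusting $W$.

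The set $B\cap\tilde B$ meets the smallest box containing $v$ and $\tilde v$. Change $v$ to a point of this intersection by varying $W$, travel through the network, and change the value to $\tilde v$. The total length is $O(N^n)$. This proves (ii).

**Step 5: proof of (iii).** We move an arbitrary point to a site while keeping $U$ almost constant. The only obstacle is that $W$ must remain in its permitted range.

In all the motions below, (3.4)–(3.7) give
$$\partial_WU=\operatorname{diag}(ER_m)+O(\eta\rho\Gamma).$$
Suppose that a parameter $s$ runs over a bounded interval and that, at fixed $W$,
$$\partial_sU=\rho\big(\gamma W+O(\gamma/N+\xi)\big),\qquad\gamma\ge0.\tag{3.9}$$
For a sufficiently large constant $C'$, the vector field
$$\dot W=-(\partial_WU)^{-1}\partial_sU-C'\xi W$$
points inward on every face of $[-1,1]^p$. Its solutions stay in this cube, and $U$ changes at rate $O(\rho\xi)$. We use $\xi=\delta/\rho$ in the first motion and $\xi=\delta_1$ afterwards.

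*First motion: bring $y$ within $\eta$ of $2\mathbb Z^2$.* If necessary, move it at unit speed toward a nearest point of that lattice. The control is neutral. Put
$$u=-\partial_s(t_{n-1}+t_n)\ge0,\qquad\gamma=-\partial_s\Pi/2n.$$
Depth drops on every $y$-edge with an odd $x'$-coordinate. Hence $\gamma\ge u\max_{m\le p}t_m/2n$, and
$$u\Big(\Gamma+\max_{m\le p}|\partial_mt_m|\Big)\le CN(\gamma+\delta_1).\tag{3.10}$$

Differentiate (3.7). Edges with a depth drop contribute $\rho\gamma(W+O(N^{-3}))$. Mixed derivatives of the interpolation weights contribute $O(\rho N^{-3}u\max_{m\le p}|\partial_mt_m|)$. Differences of the $y$-slopes of the $A_\sigma$ contribute $O(\delta)$.

This gives (3.9), apart from an additional term $\rho j$ from junction edges. Here $j=O(u)$, and $j_mW_m\ge0$ when $|W_m|=1$, because the boxes are nested. The effect of $j$ through the diagonal part of $\partial_WU$ is inward. Its remaining effect is $O(\eta\Gamma u)$, which (3.10) absorbs into the error. Thus the motion is possible.

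*Second motion: increase $\lambda$ to $1$.* If $\lambda=0$, first increase it to $\delta_1$, changing $U$ by $O(\delta)$. While $\lambda\le1/2$, keep $x_i$ fixed and adjust $W_i$ through $\theta$. Afterwards, keep $\arg\zeta$ fixed and adjust $W_i$ through $x_i$.

We have $\partial_\lambda E=\Gamma/N+O(\eta\Gamma)$. All contributions to $\partial_\lambda U_m$ other than $(\Gamma/N)R_mW_m$ are $O(\eta\rho\Gamma)$. So (3.9) holds with $\gamma=(1-\Pi/2n)\Gamma/N$. Since $\dot W=O(1/N)$, the constraint $|W_i|\le\lambda$ is preserved as well.

*Third motion: make the control neutral.* On the first leg, move backward with parameter $s=-\eta\kappa$. By the last estimate in (3.5), condition (3.9) holds with $\gamma=(1-\Pi/2n)b_e$.

On the second leg, move forward with parameter $s=\eta\theta$. By (3.4) and (3.5),
$$\partial_sU=\rho\gamma W+O(\rho\Gamma N^{-2}),\qquad
\gamma=-\frac{\partial_e\Pi}{2n}+\Big(1-\frac\Pi{2n}\Big)b_e\ge\frac\Gamma{8n^2}.$$
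Thus forward motion on the second leg is always possible.

*Fourth motion: bring $x'$ near a site.* Fix a point $s'\in2\mathbb Z^p$ nearest to $x^0$. Repeat the following until $\|x^0-s'\|\le4\eta$.

If $|\nabla'\Pi|\ge\delta_1$, take the coordinate direction $e$ of steepest descent of $\Pi$. The corresponding coordinate is more than $10\eta$ from every integer, by flatness of $\tau$, and $e$ points toward $s'$. Initially $\nu_e\ge1/n$, and it changes by $O(N\eta)$ during a step. Hence $b_e$ vanishes nearby, so the first leg leaves $U$ unchanged. A complete $e$-step is possible.

If $|\nabla'\Pi|<\delta_1$, take a step toward $s'$ in any coordinate with $|x_i^0-s_i|>4\eta$. Now $\Gamma=O(\delta_1)$ throughout the step, so (3.9) holds with $\gamma=0$.

There are $O(1/\eta)$ steps, each with parameter length $O(\eta)$. The total change in $U$ is $O(\delta)$.

*Last motion: reach the chosen windows.* Formula (3.8) now applies. If $\varsigma_m=-1$, keep $\theta=\kappa=0$ and move $x_m$ into an adjacent window, adjusting $\lambda$ so that $\lambda H'(x_m/\eta)=W_m$ remains fixed. If $W_m\ne0$, cross the extremum of $H'$ having its sign. If $W_m=0$, use $\lambda=0$.

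A bounded number of steps now leads to $(s'+\eta W,s_y)$. Step 4 joins this point to $z(a,B,v)$, where $(s',s_y)\in T_{a,B}$. This proves (iii). $\square$

### The counterexample

*Proof of Theorem 1.2(b).*

**Step 1: scales.** The dimension assumption says that $\alpha<(n-4)/(n+4)$. Choose $\beta>2$ so that
$$\alpha<\alpha_0:=\frac{1-4/n}{\beta-1+4/n}<q-2.$$
We will choose $\varepsilon$ small and then $\delta_0$ small. For $k\in\mathbb Z$, put
$$\delta_k=\delta_0^{(1+\varepsilon)^k},\qquad t_k=\prod_{l<k}\delta_l=\delta_k^{1/\varepsilon}.$$
Let $Y_k=\{2k+1,2k+2\}$ modulo $n$, and let $Z_k=Y_k\cup Y_{k+1}$. Define
$$V_k^m=\prod_{l<k,\ m\notin Z_l}\delta_l\prod_{l<k,\ m\in Z_l}\delta_l^{-\varepsilon},\qquad X_k^m=t_k^\beta/V_k^m.$$
Each coordinate belongs to four of any $n$ consecutive sets $Z_l$. Therefore
$$V_k^m=t_k^{1-4/n+o(1)},\qquad X_k^m=t_k^{\beta-1+4/n+o(1)},\qquad\delta_k=t_k^{o(1)}.\tag{3.11}$$
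Here and below, $o(1)$ tends to $0$ with $\varepsilon$, uniformly in $k\ge0$ and $m$. Multiplicative constants are absorbed by taking $\delta_0$ small. Set
$$\mathbf V_k=\prod_m[-V_k^m,V_k^m],\quad\mathbf I=[-1,1]^n,\quad
\sigma_k=t_k^{\beta+3\varepsilon},\quad\bar\sigma_k=\tfrac12\min_mX_k^m.$$

A *$k$-cell* is a box $a+\prod_m[0,X_k^m]$ with $a\in\prod_mX_k^m\mathbb Z$. Two cells are *adjacent* if they intersect. Two points or cells are *$k$-near* if they are a bounded number of $k$-cells apart, with a bound independent of $k$.

In *$k$-normalized coordinates*, we divide $x_m$ by $X_k^m$ and function values by $t_k^\beta$. This divides the $m$th gradient component by $V_k^m$.

**Step 2: the induction hypothesis.** We construct functions $f_k$, with gradients $F_k$, together with directed graphs. Each node $\nu$ lies in a $k$-cell with corner $a_\nu$ and carries a box $B_\nu\subset\mathbb R^n$. Arrows join nodes in adjacent cells, and each arrow has a *gain* in $[\sigma_k,\bar\sigma_k]$. We require the following, with constants independent of $k$.

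- **(H1)** We have $f_k(x)=|x|^2/2$ for $|x|\le\delta_k$. In normalized coordinates, $F_k$ is $1$-Lipschitz and its $Y_k$-components are $\delta_k$-Lipschitz.
- **(H2)** Each cell has at least one node, and at most $C^{k+1}$ nodes and outgoing arrows. Moreover, $B_\nu\subset F_k(a_\nu)+C_0\mathbf V_k$.
- **(H3)** For every node $\nu$ and every $v\in B_\nu$, some arrow $\nu\to\tilde\nu$ of gain $\sigma$ satisfies $v+\sigma\mathbf I\subset B_{\tilde\nu}$.

Start with $f_0=|x|^2/2$. Give each cell one node with box $a+\mathbf V_0$, and arrows of gain $\bar\sigma_0$ to all adjacent cells. To verify (H3), move each coordinate of $a$ one cell toward $v$, unless it is already within one cell of $v$.

**Step 3: enlarge the boxes.** Given stage $k$, write $\delta=\delta_k$, $N=\delta^{-\varepsilon/(10n)}$ and $R=N^5$. Let $\rho_a$ be the continuous piecewise linear function of $|a|/\delta$ that equals

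- $\delta$ on $[0,0.2]$;
- $R+C_0+1$ on $[0.3,0.6]$;
- $R-C_0-1$ on $[0.7,\infty)$;

and is linear on the two remaining intervals.

Keep only the nodes with $|a_\nu|\ge0.4\delta$, and enlarge their boxes to $\widehat B_\nu=B_\nu+\mathbf W_k$, where $\mathbf W_k=R\mathbf V_k$. In every cell with $|a|\le0.9\delta$, add an *inner node* with box $\widehat B_\nu=a+\rho_a\mathbf V_k$.

Kept nodes with $|a|\ge0.5\delta$ retain their arrows. The other nodes receive new arrows of gain $\bar\sigma_k$:

- a kept node with $|a|<0.5\delta$ points to the inner node of its cell;
- an inner node with $|a|\ge0.8\delta$ points to a kept node of its cell;
- every other inner node points to the inner nodes of all adjacent cells.

The enlarged graph satisfies (H3). For retained arrows, the property is preserved by adding $\mathbf W_k$. For the first two new types, (H2) gives containment with margin $\mathbf V_k$. For the last type, use the argument from stage $0$. Indeed, (3.11) gives $|\rho_a-\rho_{\tilde a}|V_k^m\le X_k^m/2$ for adjacent cells.

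**Step 4: the next function.** Work in $k$-normalized coordinates and take $Y_k$ as the $y$-coordinates. Apply Lemma 3.1 to $f_k$, the numbers $\rho_a$, and the projections of the boxes $\widehat B_\nu$.

The lists have at most $N$ entries, since $N$ grows doubly exponentially in $k$. Boxes of kept nodes satisfy the lemma's hypothesis by (H2). Where $|a|\ge\delta/2$, the remaining hypotheses follow from (H1) and $N^{-4}\rho_a\ge N/2$. Where $|a|<\delta/2$, the variations of $F_k$ and $\rho_a$ are bounded by a fixed positive power of $t_k$, and hence by $N^{-4}\delta/2$.

Let $g$ be the resulting function. Choose a smooth radial cutoff $\omega$, with derivatives bounded in normalized coordinates, which is $0$ on the original ball $|x|\le0.1\delta$ and $1$ outside $|x|\le0.15\delta$. Put
$$f_{k+1}=f_k+\omega(g-f_k).$$
Since $\rho_a=\delta$ wherever $\omega\ne1$, conclusions (ii) and (iii) of the lemma remain true for $f_{k+1}$, with a larger constant. In normalized coordinates,
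$$\|F_{k+1}-F_k\|\le CR\le\delta^{-\varepsilon},\qquad\operatorname{Lip}F_{k+1}\le C\delta^{-\varepsilon}.\tag{3.12}$$

The new cell sides are $\delta^{\beta-1}$ outside $Z_k$ and $\delta^{\beta+\varepsilon}$ in $Z_k$. After renormalization, the Lipschitz constants of the corresponding components of $F_{k+1}$ are at most $C\delta^{\beta-2-\varepsilon}$ and $C\delta^{\beta-1}$, respectively. Since $Y_{k+1}\subset Z_k$, (H1) follows.

**Step 5: the next graph.** There are three kinds of new nodes. In this step, distances expressed in terms of $\delta$ are $k$-normalized. Gains remain in the original units.

*Hubs.* For a node $\nu$ of the enlarged graph and a label $c\in\delta\mathbb Z^{n-4}$, create a hub with box
$$B_{\nu,c}=\{v\in\widehat B_\nu:|v_m-c_m|\le2\delta\text{ for }m\notin Z_k\},$$
provided this set is nonempty. Lemma 3.1 assigns a point $z$ to the projections of $\widehat B_\nu$ and of the center of $B_{\nu,c}$. Place the hub in a new cell containing $z$.

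*Chains.* Consider an old arrow $\nu\to\tilde\nu$ of gain $\sigma$ and two hubs for which
$$D=\{v\in B_{\nu,c}:v+\sigma\mathbf I\subset B_{\tilde\nu,\tilde c}\}$$
is nonempty. Then $\|c-\tilde c\|\le4\delta$. For a fixed initial hub, these boxes $D$ cover $B_{\nu,c}$: apply (H3) and take $\tilde c$ nearest to $v$.

Lemma 3.1(ii) joins the hubs by a path on which the components of $F_{k+1}$ outside $Z_k$ stay within $C\delta$ of $c$. From the new cells meeting this path, extract a chain of adjacent cells without repetitions. Its number $L$ of cells is at most $\delta^{-\beta-3\varepsilon}-1$.

In its $j$th cell, put a node with box $D+\frac{j\sigma}{L+1}\mathbf I$. Join the initial hub, these nodes and the final hub in order. Give the arrows gain
$$\min\{\sigma/(L+1),\bar\sigma_{k+1}\}\ge\sigma_{k+1}.\tag{3.13}$$
This establishes (H3) at hubs and chain nodes.

*Trees.* Take a hub whose box has all sides at least $\delta$. Consider the paths starting at its point $z$, staying within $C_2$ old cells of it, and keeping the components of $F_{k+1}$ outside $Z_k$ within $C_2\delta$ of $c$. Form a spanning tree of the new cells met by these paths, rooted at the hub's cell.

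For $C_2$ large, these trees cover all new cells. This follows from Lemma 3.1(iii) and (ii), by choosing the label nearest to the value $v$ in (iii).

Each tree has depth at most $J=\lceil\delta^{-n(\beta+2)}\rceil$. Let $w$ be the center of the hub's box. At a cell of depth $j$, put a node with box $w+(J-j)\bar\sigma_{k+1}\mathbf I$. Direct an arrow of gain $\bar\sigma_{k+1}$ to its parent, or to the hub if it is the root. By (3.11), the hub's box contains $w+(J+1)\bar\sigma_{k+1}\mathbf I$. Thus (H3) holds here too.

Only boundedly many labels and old cells contribute to a given new cell. Each chain or tree contributes at most one node there. So the number of nodes and arrows per cell grows by at most a fixed factor.

The box estimate in (H2) follows from the label estimates outside $Z_k$, and from (3.12) in $Z_k$. Its constant does not depend on the previous $C_0$. This completes the induction. We also record that

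> (3.14) Every new box lies in a box $\widehat B_\nu$ at a $k$-near node. Every $\widehat B_\nu$ is a union of boxes at $k$-near hubs.

**Step 6: the limit.** By (3.11), (3.12) and interpolation, both the supremum and the $\alpha$-Hölder seminorm of $F_{k+1}-F_k$ are at most
$$t_k^{\,1-4/n-\alpha(\beta-1+4/n)+o(1)}.$$
The exponent is positive for small $\varepsilon$. Hence $f_k$ converges to a function $f\in C^{1,\alpha}_{\rm loc}$, with gradient $F=\lim F_k$.

The difference $F_{k+1}-F_k$ vanishes for $|x|\le0.1\delta_k$. For small $\delta_0$, summation therefore gives
$$|F(x)-x|\le|x|/4.\tag{3.15}$$
In particular, $0$ is the only stationary point and $f(x)\ge3|x|^2/8$. By degree theory, $F$ is onto.

Put $\mathbf T_k=\sum_{l>k}\mathbf W_l$. We claim that the enlarged graph at stage $k$ has two properties.

- **(L)** If $|a_\nu|\ge2\delta_{k+1}$, then $F$ takes each value in $\widehat B_\nu+\mathbf T_k$ at a point $k$-near $a_\nu$.
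- **(U)** If $|x|\ge3\delta_{k+1}$, then $F(x)\in\widehat B_\nu+\mathbf T_k$ for a node $k$-near $x$.

Indeed, displacements at all later stages sum to a bounded number of $k$-cells. In the regions concerned, all later nodes are kept and no later inner nodes occur.

For (L), write the value as $w+w_{k+1}+w_{k+2}+\cdots$, with $w\in\widehat B_\nu$ and $w_l\in\mathbf W_l$. The second part of (3.14) supplies nodes whose boxes contain the successive partial sums. Their positions converge, and (H2) identifies the value of $F$ at the limit.

For (U), start with a node in an $l$-cell containing $x$ and apply the first part of (3.14) down to stage $k$. Then let $l\to\infty$. Only finitely many stage-$k$ nodes can occur, so one of them works.

**Step 7: metric regularity.** Let $h=|v-F(x)|\in(0,\sigma_0]$. We show that
$$d(x,F^{-1}(v))\le Ch^{1/(q-1)}.\tag{3.16}$$
For $x=0$, this follows from (3.15) and surjectivity. Otherwise choose $l$ with $\sigma_{l+1}<h\le\sigma_l$, and let $i\ge0$ be least with $|x|\ge4\delta_{i+1}$. Write $X_l=(X_l^m)_m$. By (3.11) and $q-1>1+\alpha_0$,
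$$|X_l|=h^{1/(1+\alpha_0)+o(1)}\le h^{1/(q-1)}.$$

If $l\ge i$, apply (U), then (H3), then (L), all at stage $l$. They give a solution of $F(\tilde x)=v$ with $|\tilde x-x|\le C|X_l|$.

Suppose $l<i$. Then $|x|<4\delta_i$. On $B(0,10\delta_i)$, the map $F_{i-1}$ is the identity. Hence $|F-\mathrm{id}|\le u$ there, for a number $u=t_i^{1-4/n+o(1)}$.

If $h\ge\delta_i$, (3.15) puts every preimage of $v$ within $Ch$ of $x$. If $u\le h<\delta_i$, every preimage lies in $B(0,10\delta_i)$ and is within $h+2u\le3h$ of $x$.

It remains to treat $h<u$. At stage $i$, every arrow in $B(0,10\delta_i)$ either has gain $\bar\sigma_i$ or subdivides an arrow between inner nodes of stage $i-1$. By (3.13), all these gains are at least $|X_i|t_i^{o(1)}$.

Start with the node given by (U). Apply (H3) repeatedly, moving the value along the segment from $F(x)$ to $v$. The total displacement is at most
$$C|X_i|+h\,t_i^{o(1)}\le C|X_l|+h^{1+o(1)}.$$
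The left side is smaller than $\delta_{i+1}$, so all nodes used remain in the region where the gain bound and (L) apply. Applying (L) proves (3.16).

**Step 8: failure of stable well-posedness.** At stage $k$, take an inner node with $0.45\delta_k\le|a|\le0.55\delta_k$. Take a second one $\lceil1/\delta_k\rceil$ cells away in the first coordinate. By (3.11), both enlarged boxes contain the value $a$.

Property (L) gives a preimage of $a$ near each node. For large $k$ these preimages are distinct, and both tend to $0$. Thus $F$ is injective on no neighborhood of $0$. Lemma 2.1 completes the proof. $\square$

**Corollary 3.2.** *Let $0<\alpha<1$, $q>2+\alpha$ and $n>4(1+\alpha)/(1-\alpha)$. In Theorem 1.1 on $\mathbb R^n$ with $\varphi(t)=t^q$, D-hypomonotonicity cannot be replaced by $t^\alpha$-prox-regularity and subdifferential continuity. This remains so when $\bar x$ is the only stationary point and is a global minimizer with quadratic growth.*
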